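\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}
\newcommand{\Rk}{\mathcal R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\W}{\widehat W}

\begin{document}
\title{Order-Optimal Linear Arrays and the Minimax DOA Error Floor of MIMO Radar in Multipath}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Automotive multiple-input multiple-output (MIMO) radars owe their angular accuracy to a virtual array with many more elements than the physical one. Reflections break the virtual-array model and leave a floor in the direction-of-arrival (DOA) error. In this paper, the worst-case error is minimized jointly over all linear arrays and all estimators. The scene contains one target and any number of reflectors, of total relative amplitude at most $\rho$, separated from the target by at least $\delta_0$ in spatial frequency. For $M$ antennas within $L$ half-wavelengths, the minimax mean-squared error is shown to be of order $L^{-2}[(M^2\SNR)^{-1}+\rho^2/M]$. Thus noise is averaged over the virtual channels, but multipath only over the physical antennas. This holds for large $M$, $L$ at most polynomial in $M$, $\rho\le1/4$, $2\log M/L\le\delta_0\le1/M$, and $M^2\SNR$ above a multiple of $\log M$. For smaller $\delta_0$ an exponential term appears, and its exponent is determined. For $\delta_0\le1/(8M)$, every non-redundant filled virtual array on the half-wavelength grid has a floor of order at least $\rho^2/L^2$, whatever the estimator. In contrast, explicit difference-set arrays with an arbitrarily small fixed fraction of extra channels synthesize a filled virtual array and attain the optimal order with a tapered beamformer. Finally, the weak-multipath floor of each unambiguous grid array is given exactly by a convex program.
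\end{abstract}

\section{Introduction}
Automated driving requires radars that measure angles accurately with few antennas. A colocated MIMO radar meets this requirement by combining $M_t$ transmitters and $M_r$ receivers into $M_tM_r$ virtual elements~\cite{BT}. In the standard layout, these elements fill a uniform linear array (ULA), and none is duplicated.

The virtual array exists only for paths that leave and return in the same direction. A path that touches the road or a guardrail on one leg violates this condition. It biases the DOA estimate and creates ghost targets~\cite{Engels,Zheng}, and its effect depends on the physical antenna positions and not only on the virtual ones~\cite{Manzoni}.

Levy-Israel, Bilik, and Tabrikian~\cite{LBT} quantified the degradation for one reflector using the misspecified Cram\'er--Rao bound (MCRB). They showed that the mean-squared error (MSE) of the misspecified maximum-likelihood (MML) estimator, which ignores the reflector, reaches a floor as the signal-to-noise ratio (SNR) grows. They also proposed optimizing the array geometry against multipath. The MCRB alone cannot tell how far such optimization can go, because it applies to a restricted class of estimators~\cite{Khatib}. A large floor might be the fault of the array or of the estimator. Other design studies optimize the Cram\'er--Rao bound (CRB) without multipath~\cite{Werf}, or search numerically for arrays that image multipath well~\cite{Sparse}. We are not aware of an earlier multipath limit that holds for all arrays and all estimators and is attained.

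In this work, we obtain such a limit for linear arrays, one target, and arbitrarily many reflectors of bounded total amplitude outside a guard interval around the target. There are three contributions.
\begin{enumerate}
\item For each unambiguous array on the half-wavelength grid, the smallest worst-case floor in weak multipath is found exactly (Theorem~\ref{t1}).
\item The minimax MSE over all arrays is determined up to constants and an arbitrarily small loss in one exponent (Theorem~\ref{t2}). This covers large numbers $M$ of antennas, apertures between $M$ and a power of $M$, guards up to $1/M$, total reflection amplitudes up to $1/4$, and SNRs above a threshold.
\item For guards up to $1/(8M)$, non-redundant filled virtual arrays on the grid have bounded multipath rejection, however large they are. Any fixed fraction of extra channels suffices to reach the optimal order (Theorem~\ref{t3}). For out-of-beam reflectors, this lowers the MSE floor by a factor of order $M$.
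\end{enumerate}

Several ingredients are classical. Sidelobes near $M^{-1/2}$ are familiar from random and difference-set arrays~\cite{Lo,Leeper}. Andersson~\cite{Andersson} obtained this level for power sums from an estimate of Katz~\cite{Katz}. Periodically extended difference sets have been used to fill co-arrays~\cite{Leech,Dong}. The lower bounds use a rank argument as in~\cite{Welch,Alon}, a localization method of Erd\'elyi~\cite{Erdelyi}, and the duality of optimal recovery~\cite{Donoho}. What is new is a converse that covers nonlinear estimators and arbitrary positions, and a design that meets it over the continuum of directions, without logarithmic loss and with almost no redundancy.

The following notation is used. The imaginary unit is $j$, a dot denotes a derivative, and $\|t\|$ is the distance from $t$ to $2\pi\Z$. Logarithms are natural. The positive constants $c$ and $C$ may change between occurrences. Bernstein's inequality is the bound $\sup|\dot f|\le\Omega\sup|f|$ on the real line for entire $f$ of exponential type $\Omega$, such as a trigonometric polynomial of degree $\Omega$~\cite{Boas}.

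Section II states the design problem. Section III presents the minimax bounds, and Section IV the arrays that attain them. Section V discusses the scope of the results, and Section VI concludes. The proofs are in the appendices.

\section{Problem Formulation}
Consider a narrowband monostatic MIMO radar with orthogonal waveforms. Let $\X,\Y\subset\mathbb R$ be the coordinates of its $M_t$ transmitters and $M_r$ receivers, in half-wavelengths. A transmitter and a receiver may share a coordinate, as when they are mounted on parallel lines. The \emph{extent} of the array is the diameter of $\X\cup\Y$. A \emph{grid array} has integer coordinates. It is \emph{unambiguous} if the differences of its virtual positions $x+y$ have greatest common divisor one.

A target at DOA $\theta$ has spatial frequency $u=\pi\sin\theta$. Reflector $i$ is seen at angle $\psi_i$, and its offset from the target is $\delta_i=\pi\sin\psi_i-u$. The matched-filter outputs in the range-Doppler cell of the target are
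\begin{align}
z_{xy}&=\alpha e^{ju(x+y)}\left[1+m(x)+m(y)+\tau\,m(x)m(y)\right]+\nu_{xy},\label{model}\\
m(x)&=\sum_{i=1}^K\Gamma_ie^{j\delta_ix},\label{mdef}
\end{align}
for $x\in\X$ and $y\in\Y$. Here $\alpha$ is the direct-path coefficient, $\Gamma_i$ is the relative coefficient of reflector $i$, and the $\nu_{xy}$ are independent $\mathcal{CN}(0,\sigma^2)$ variables. The choice $K=1$, $\tau=0$ gives the model of~\cite{LBT}, with signal-to-multipath ratio $|\Gamma_1|^{-2}$. The choice $\tau=1$ adds the paths reflected on both legs. All results hold for each fixed $\tau\in\{0,1\}$.

Fix an amplitude $\rho\in[0,1]$ and a guard $\delta_0\in[0,1]$. A scene is \emph{admissible} if $K$ is finite and
\begin{equation}
|u|\le\frac\pi2,\qquad |\delta_i|\ge\delta_0\ \ (i\ge1),\qquad\sum_i|\Gamma_i|\le\rho,\qquad\frac{|\alpha|^2}{\sigma^2}\ge\SNR.
\end{equation}
The SNR is per channel, and $\SNR=\infty$ means $\sigma=0$ and $\alpha\ne0$. For a grid array, only $\delta_i$ modulo $2\pi$ matters, and the available offsets are exactly those with $\|\delta_i\|\ge\delta_0$. Translating both arrays together changes only the phases of $\alpha$ and $\Gamma_i$, so the origin can be chosen freely.

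The minimax MSE of an array is
\begin{equation}
\Rk=\inf_{\hat u}\ \sup_{\text{admissible scenes}}\mathbb E(\hat u-u)^2,
\end{equation}
where $\hat u$ is any estimator. The \emph{floor} is the value of $\Rk$ at $\SNR=\infty$. Our goal is to find
\begin{equation}
\Rk^*=\inf\{\Rk:\ M_t+M_r\le M,\ \text{extent}\le L\},
\end{equation}
together with arrays and estimators that attain it.

\section{Minimax Bounds}
\subsection{The Floor of a Given Array}
Let $\mathcal G$ be the space of sums of a transmit and a receive difference pattern,
\begin{equation}\label{Gdef}
G(\delta)=\sum_{x\in\X}c_xe^{j\delta x}+\sum_{y\in\Y}c'_ye^{j\delta y},\qquad\sum_xc_x=\sum_yc'_y=0.
\end{equation}
For an unambiguous grid array, define
\begin{equation}\label{Lambda}
\Lambda=\min\Big\{\max_{\|\delta\|\ge\delta_0}|G(\delta)|:\ G\in\mathcal G,\ \dot G(0)=1\Big\}.
\end{equation}
This is a convex program in $M_t+M_r$ complex variables.

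\begin{theorem}\label{t1}
Fix $\delta_0$ and an unambiguous grid array, and let $\SNR=\infty$. Then
\begin{equation}
\Rk=\Lambda^2\rho^2\,(1+o(1))\qquad\text{as }\rho\to0.
\end{equation}
Moreover, suppose that an estimator is real-differentiable at $z\equiv1$ and exact on multipath-free data near this point. Then a single admissible reflector causes an error of at least $\Lambda\rho-o(\rho)$.
\end{theorem}

The proof is in Appendix A. The bias term of the MCRB is the squared noise-free error of the MML estimator, which meets the hypotheses of the second statement by the implicit function theorem. Its worst-case value is therefore at least $\Lambda^2\rho^2(1-o(1))$.

\subsection{The Limit over All Arrays}
\begin{theorem}\label{t2}
(a) There is an absolute constant $c$ such that, if $L\ge M\ge2$, $\delta_0\le1/M$, and $M^2\SNR\ge1$, then
\begin{equation}\label{lower}
\Rk^*\ge\frac c{L^2}\left[\frac1{M^2\SNR}+\frac{\rho^2}M+\rho^2e^{-L\delta_0}\right].
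\end{equation}
Scenes with at most $2M+1$ reflectors suffice for this bound.

(b) For every $\varepsilon\in(0,1)$ and integer $B\ge1$, there is $C=C(\varepsilon,B)$ with the following property. Let $C\le M\le L\le M^B$ and $M^2\SNR\ge C\log M$, and suppose that
\begin{equation}\label{cond}
\rho\le\tfrac14,\qquad\text{or}\qquad\tau\rho^2\le1-\varepsilon\ \text{ and }\ L\delta_0\ge C.
\end{equation}
Then an explicit array with at most $M$ antennas and extent at most $L$, used with a tapered beamformer, satisfies in every admissible scene
\begin{equation}\label{upper}
\mathbb E(\hat u-u)^2\le\frac C{L^2}\left[\frac1{M^2\SNR}+\frac{\rho^2}M+\rho^2e^{-(1-\varepsilon)L\delta_0}\right].
\end{equation}
\end{theorem}

Parts (a) and (b) are proved in Appendices B and D. The second alternative in \eqref{cond} admits strong multipath, including a signal-to-multipath ratio of $0$~dB when $\tau=0$.

Two cases show what the theorem says when both parts apply. In the first, $L\delta_0$ is bounded, so reflectors may lie in or next to the main beam. The optimal floor is then of order $\rho^2/L^2$, and adding antennas does not change this order. In the second, the reflectors are \emph{out of beam}, meaning that $L\delta_0\ge2\log M$. Taking $\varepsilon=1/2$ gives
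\begin{equation}\label{law}
\Rk^*\asymp\frac1{L^2}\left[\frac1{M^2\SNR}+\frac{\rho^2}M\right].
\end{equation}
The first term has the order of the best multipath-free CRB. The second shows that moving the reflectors out of the beam lowers the optimal floor by $10\log_{10}M+O(1)$~dB. No layout, including a superdirective cluster, and no estimator does better.

\section{Optimal Array Design}
\subsection{Arrays and Beamformer}
Let $q$ be a prime power. The design starts from a set $D$ of $d$ residues modulo $n$, of one of two types. Each type comes with a level $\gamma$ and factors $\kappa_s$, $s\in\Z$.

\emph{Singer sets}~\cite{Singer}. Here $n=q^2+q+1$, $d=q+1$, and every nonzero residue is a difference of two elements of $D$ in exactly one way. An example is $\{0,1,3,9\}$ modulo $13$. It follows that $|\sum_{x\in D}e^{j2\pi\ell x/n}|=\sqrt q$ for $n\nmid\ell$. Put $\gamma=q^{-1/2}+q^{-1}$. Let $\kappa_s=1/d$ if $n\mid s$, and $\kappa_s=1$ otherwise.

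\emph{Bose--Chowla sets}. Here $n=q^{B+1}-1$, $d=q$, and $D=\{\log_\omega(\omega+t):t\in\mathbb F_q\}$, where $\omega$ generates the multiplicative group of $\mathbb F_{q^{B+1}}$. Katz's estimate gives $|\sum_{x\in D}e^{j2\pi\ell x/n}|\le B\sqrt q$ for $n\nmid\ell$~\cite{Katz,Andersson}. Put $\gamma=Bq^{-1/2}$ and $\kappa_s=n/d^2$.

Let $\D\subset\Z$ be the periodic extension of $D$, and let $k=\lceil4/\varepsilon\rceil$ and $r=\lceil n/k\rceil$. The transmitters occupy several periods of $\D$. The receivers occupy slightly more than one period of its \emph{mirror image}:
\begin{equation}\label{array}
\X=\D\cap(-(k+2)n,\,kn],\qquad\Y=(-\D)\cap[0,\,n+r-2].
\end{equation}
The extent is less than $L_0=(2k+2)n$, and $M_t=(2k+2)d$. The average of $M_r$ over the translates of $D$ is $d+(r-1)d/n$, so we choose a translate with $M_r\le(1+1/k)d$.

Two tapers are used. The receive taper $p$ is the convolution of the indicator of $\{0,\dots,n-1\}$ with the uniform distribution on $\{0,\dots,r-1\}$. Thus $0\le p\le1$, and $p$ sums to one on every residue class modulo $n$. The virtual taper $W$ is defined through its pattern
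\begin{equation}\label{taper}
\W(t)=\sum_sW(s)e^{jst}=|F_n(t)|^2\,U(t),\qquad U(t)=\frac{T_{2h}\big(\cos\frac t2\big/\cos\frac\vartheta2\big)}{T_{2h}\big(1\big/\cos\frac\vartheta2\big)}.
\end{equation}
Here $F_l(t)=l^{-1}\sum_{s=0}^{l-1}e^{jst}$, $T_{2h}$ is the Chebyshev polynomial, $h=(k-1)n$, and $\vartheta=(1-1/k)\delta_0$. The factor $U$ is Dolph's pattern~\cite{Dolph}, and $W$ is supported in $|s|\le kn$. The estimator is
\begin{equation}\label{est}
\hat u\in\arg\max_{|v|\le\pi/2}\Big|\sum_{x,y}w_{xy}z_{xy}e^{-jv(x+y)}\Big|,\qquad w_{xy}=\kappa_{x+y}\,p(y)\,W(x+y).
\end{equation}

Consider a path that departs at offset $a$ and arrives at offset $b$ from the look direction. Its response, and the pattern of the tapered receive array, are
\begin{equation}
H(a,b)=\sum_{x,y}w_{xy}e^{j(ax+by)},\qquad P(t)=\frac1d\sum_{y\in\Y}p(y)e^{jty}.
\end{equation}

\begin{proposition}\label{p1}
For both types of $D$, $0\le w_{xy}\le q^{-2}$ and $P(0)=\W(0)=1$. For all real $a,b,t$,
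\begin{align}
|H(a,b)-P(b-a)\W(a)|&\le\gamma,\label{Hb}\\
|P(t)|&\le\min\Big\{1,\ \frac{\pi^2k}{n^2\|t\|^2}+\gamma\sqrt k\Big\},\label{Pb}\\
|\W(t)|&\le\min\Big\{1,\ \frac{\pi^2}{n^2\|t\|^2}\Big\}.\label{Wb}
\end{align}
With $\beta=e^{-(1-\varepsilon)L_0\delta_0/2}$,
\begin{equation}\label{stop}
|\W(t)|+\frac1n\Big|\frac{d\W}{dt}(t)\Big|\le C(\varepsilon)\,\beta\qquad\text{for }\|t\|\ge\Big(1-\frac1{2k}\Big)\delta_0.
\end{equation}
For a Singer set, $\X+\Y$ contains every integer in $[-kn,kn]$, and $H(a,a)=\W(a)$.
\end{proposition}

The proof is in Appendix C. The factor $|F_n|^2$ extends the flatness of $D$ from $n$ discrete frequencies to all directions without loss.

\subsection{Filled Virtual Arrays}
Call a grid array \emph{non-redundant and filled} if $M_t,M_r\ge2$ and its sums $x+y$ are $M_tM_r$ consecutive integers. The standard layout, $\X=M_r\{0,\dots,M_t-1\}$ and $\Y=\{0,\dots,M_r-1\}$, is of this kind for any integer displacement between the two arrays.

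\begin{theorem}\label{t3}
(a) Let a non-redundant filled array have $M$ antennas and extent $L$. If $\delta_0\le1/(8M)$, then at every SNR
\begin{equation}
\Rk\ge\Big(\frac{2\rho}{75L}\Big)^2.
\end{equation}

(b) Fix $\varepsilon\in(0,1)$. For every sufficiently large prime power $q$, the array \eqref{array} built from a Singer set has $N=2kn+1$ consecutive virtual positions, and
\begin{equation}\label{red}
M_tM_r\le(1+\varepsilon)N,\qquad L_0\le(1+\varepsilon)N.
\end{equation}
Put $M=M_t+M_r$ and $L=L_0$. There is $C=C(\varepsilon)$ such that the estimator \eqref{est} satisfies \eqref{upper} whenever $M^2\SNR\ge C\log M$ and \eqref{cond} holds. Direct paths see exactly the pattern $\W$ of a tapered $N$-element ULA, and all other paths satisfy
\begin{equation}\label{ghost}
|H(a,b)|\le\frac C{\sqrt M}+\frac C{L^2\|a-b\|^2}.
\end{equation}
\end{theorem}

Parts (a) and (b) are proved in Appendices B and D. For $\rho\le1/4$, $\varepsilon\le1/2$, and $2\log M/L\le\delta_0\le1/(8M)$, the floor of a non-redundant filled array exceeds that of a Singer array of the same extent by a factor of at least $c(\varepsilon)M$.

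Since $a-b$ does not depend on the look direction, \eqref{ghost} also bounds the ghost that a single-bounce path creates anywhere in the angular spectrum. For $\|a-b\|\ge1/M$ the level is $O(M^{-1/2})$. This order is optimal: by \eqref{rank} in Appendix B, any array and weights with $H(0,0)=1$ have $|H(\delta,0)|\ge(3M)^{-1/2}$ for some $1/M\le|\delta|\le3$.

\subsection{An Automotive Example}
Let an unambiguous grid array have extent $L$, and let $\delta_0\le\pi/L$. This describes a road reflection that may fall inside the beam. After centering the array, the interpolation formula~\cite[Ch.~11]{Boas}
\[
\dot G(0)=\frac{2L}{\pi^2}\sum_{l\in\Z}\frac{(-1)^l}{(2l+1)^2}\,G\Big(\frac{(2l+1)\pi}L\Big)
\]
uses only available offsets, and hence $\Lambda\ge2/L$. If transmitters occupy both ends of the extent, then $G(\delta)=(2/L)\sin(L\delta/2)$ is feasible and $\Lambda=2/L$.

For the $3\times4$ array of~\cite{LBT}, placed on the grid as $\X=\{-4,0,4\}$ and $\Y=\{-2,-1,0,1\}$, this gives $\Lambda=1/4$. To first order in $\rho$, the best possible worst-case error near broadside is $\rho/(4\pi)$ radians, or about $0.46^\circ$ for $\rho=0.1$.

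\section{Discussion}
It was argued in~\cite{LBT} that modeling multipath inside the estimator is impractical. In the regime of Theorem~\ref{t2}, it is also unnecessary for order-optimal worst-case accuracy against out-of-beam reflectors. The estimator \eqref{est} is itself an MML estimator: it assumes no multipath and noise variances proportional to $1/w_{xy}$. Conversely, Theorem~\ref{t3}(a) shows that no estimator can compensate for the standard layout.

The lower bounds for arbitrary estimators use up to $2M+1$ reflectors, so they describe rich environments such as rough roads and rows of guardrail posts. They do not exclude better accuracy when the reflectors are known to be few. For the differentiable estimators of Theorem~\ref{t1}, however, one reflector already produces the full weak-multipath floor. The restriction $\delta_0\le1/M$ selects the regime in which a compact ULA of $M$ elements could not separate the reflectors from the target.

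The constants have not been optimized, and those in the upper bounds grow as $\varepsilon$ decreases. The gain of order $M$ is therefore a statement about large arrays. For a small array, \eqref{Lambda} is the appropriate design criterion. The Singer arrays lie on the half-wavelength grid. The arrays for general $L$ in Theorem~\ref{t2}(b) are obtained by scaling and may have smaller spacings. Mutual coupling and calibration errors are not modeled.

\section{Conclusion}
Array design against multipath was formulated as a minimax problem over linear geometries and estimators. For out-of-beam reflectors, and under the conditions of Theorem~\ref{t2}, its value has the order \eqref{law}, in which multipath rejection is set by the number of physical antennas. Non-redundant filled virtual arrays miss this limit by a factor of order $M$. Mirrored difference-set arrays reach it with a small fraction of extra channels and conventional beamforming.

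The sharp constant in \eqref{law}, the least redundancy needed for a prescribed rejection, and the corresponding limits for planar arrays remain open.

\appendices
\section{Indistinguishable Scenes and Proof of Theorem~\ref{t1}}
Let $\X\cup\Y$ have at most $M$ points. Let $S$ be a compact symmetric set of offsets with nonempty interior. For functions $c$ and $f$ on $\X\cup\Y$, put
\[
G_c(\delta)=\sum_{x\in\X\cup\Y}c_xe^{j\delta x},\qquad\|f\|_S=\max\Big\{\Big|\sum_xc_xf(x)\Big|:\ \max_S|G_c|\le1\Big\}.
\]
This is a finite norm, because a nonzero $G_c$ cannot vanish on an interval.

\begin{lemma}\label{dual}
If $\|f\|_S\le\rho$, then $f$ has the form \eqref{mdef} on $\X\cup\Y$, with $K\le2M+1$, $\delta_i\in S$, and $\sum_i|\Gamma_i|\le\rho$.
\end{lemma}
\begin{proof}
The convex hull of the vectors $(\rho e^{j\phi}e^{j\delta x})_x$, with $\phi\in\mathbb R$ and $\delta\in S$, is compact. If $f$ were outside it, separation would give $c$ with $\mathrm{Re}\sum_xc_xf(x)>\rho\max_S|G_c|$, a contradiction. Carath\'eodory's theorem bounds $K$.
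\end{proof}

Let $m_t(x)=(e^{jtx}-1)/2$. The scenes $(u,m)=(0,m_\Delta)$ and $(u,m)=(\Delta,m_{-\Delta})$ have the same noise-free data,
\begin{equation}\label{same}
\alpha\left[\frac{e^{j\Delta x}+e^{j\Delta y}}2+\frac\tau4(e^{j\Delta x}-1)(e^{j\Delta y}-1)\right].
\end{equation}
If both are realized by admissible reflectors, then $\Rk\ge\Delta^2/4$. By conjugation and the symmetry of $S$,
\begin{equation}\label{cost}
\|m_{-\Delta}\|_S=\|m_\Delta\|_S=\tfrac12\max\Big\{|G_c(\Delta)-G_c(0)|:\ \max_S|G_c|\le1\Big\}.
\end{equation}

We now prove Theorem~\ref{t1}, with $S=\{\delta_0\le|\delta|\le\pi\}$. Implied constants may depend on the array and on $\delta_0$.

\emph{Upper bound.} Suppose that $(\alpha,u,m)$ and $(\alpha',u+\Delta,m')$ are admissible and give the same data. Then $(\alpha'/\alpha)e^{j\Delta(x+y)}=1+O(\rho)$ for all $x,y$. An integer combination of differences of virtual positions equals one, so $e^{j\Delta}=1+O(\rho)$. Since $|\Delta|\le\pi$, we obtain $\Delta=O(\rho)$ and $\alpha'/\alpha=1+O(\rho)$. Linearizing \eqref{model} gives
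\[
(m-m')(x)+(m-m')(y)=\alpha'/\alpha-1+j\Delta(x+y)+O(\rho^2).
\]
Let $G$ attain \eqref{Lambda}. Sum this relation against $c_x$ for a fixed $y$, sum it against $c'_y$ for a fixed $x$, and add the results:
\[
\sum_i\Gamma_iG(\delta_i)-\sum_i\Gamma'_iG(\delta'_i)=\Delta+O(\rho^2).
\]
Thus $|\Delta|\le2\Lambda\rho+O(\rho^2)$. The midpoint of the range of directions compatible with the data has error at most $\Lambda\rho+O(\rho^2)$.

\emph{Lower bound.} On $\mathcal G$, normed by $\max_S|G|$, the functional $G\mapsto\dot G(0)$ has norm $1/\Lambda$. Extend it to all $G_c$ with the same norm, and let $f(x)$ be its value at $e^{j\delta x}$. Then $\|f\|_S=1/\Lambda$. The difference of two exponentials from the same array belongs to $\mathcal G$. Hence $f(x)=jx+a$ on $\X$ and $f(y)=jy+a'$ on $\Y$, with $a=a'$ if the arrays intersect.

For $t=\pm\Delta$, put $s=ta/2$ and $s'=ta'/2$. Define $m$ on $\X$ by
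\[
m=s+(1+s+s')m_t\quad(\tau=0),\qquad1+m=(1+s)(1+m_t)\quad(\tau=1),
\]
and on $\Y$ by exchanging $s$ and $s'$. Replacing $m_t$ by $m$ multiplies the bracket in \eqref{model} by a constant, which is nonzero for small $\Delta$ and is absorbed in $\alpha$. The two scenes therefore still give the data \eqref{same}. Moreover, $m=tf/2+O(\Delta^2)$, so $\|m\|_S=\Delta/(2\Lambda)+O(\Delta^2)$. By Lemma~\ref{dual}, both are admissible for some $\Delta=2\Lambda\rho-O(\rho^2)$.

\emph{One reflector.} Write the differential of the estimator at $z\equiv1$ as $\mathrm{Re}\sum c_{xy}\,dz_{xy}$. Exactness under changes of $\alpha$ and $u$ gives $\sum c_{xy}=0$ and $\mathrm{Re}\sum j(x+y)c_{xy}=1$. Thus $G(\delta)=\sum c_{xy}(e^{j\delta x}+e^{j\delta y})$ belongs to $\mathcal G$ and has $|\dot G(0)|\ge1$. Choose $\delta_1\in S$ with $|G(\delta_1)|\ge\Lambda$. For $u=0$ and $\alpha=1$, a reflector at $\delta_1$ with $|\Gamma_1|=\rho$ causes the error $\mathrm{Re}\{\Gamma_1G(\delta_1)\}+o(\rho)$. Choosing the phase of $\Gamma_1$ completes the proof.\hfill$\square$

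\section{Derivation of the Lower Bounds}
All constants in this appendix are absolute. We use Tur\'an's inequality~\cite[Lemma~12.1]{Erdelyi}: a sum $G$ of at most $M$ exponentials with real frequencies satisfies
\begin{equation}\label{turan}
|G(0)|\le\Big(\frac{2e(a+b)}b\Big)^M\max_{[a,a+b]}|G|,\qquad a,b>0.
\end{equation}

\begin{lemma}\label{sums}
Let $L\ge M\ge2$ and $\delta_0\le1/M$. Let $G$ be a sum of at most $M$ exponentials with frequencies in $[-L/2,L/2]$, and suppose that $|G(t)|\le1$ for $\delta_0\le|t|\le3$. Then
\begin{align}
A\triangleq\max_{|t|\le3}|G(t)|&\le\sqrt{3M},\label{rank}\\
\max_{|t|\le1}|\dot G(t)|&\le CL\min\{\sqrt M,\,e^{L\delta_0/2}\}.\label{slope}
\end{align}
\end{lemma}
\begin{proof}
Fix $|t|\le1/M$ and let $J=\lceil3M/2\rceil$. The $J\times J$ matrix with entries $G(t+2(l-l')/M)$ has rank at most $M$. Its off-diagonal arguments have modulus between $1/M$ and $3$, so those entries have modulus at most one. The squared modulus of the trace is at most the rank times the squared Frobenius norm. Therefore
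\[
J^2|G(t)|^2\le M\left[J|G(t)|^2+J(J-1)\right].
\]
This gives $|G(t)|^2\le M(J-1)/(J-M)\le3M$, which proves \eqref{rank}.

For $|t_0|\le1$, define
\[
f(t)=G(t_0+t)\Big(\frac{\sin6t}{6t}\Big)^M,
\]
an entire function of exponential type at most $\Omega=L/2+6M$. For $|t|\ge2$, inequality \eqref{turan}, applied to the interval $[t_0-2,t_0+2]$, gives $|G(t_0+t)|\le(e|t|)^MA$. Hence $|f(t)|\le2^{-M}A\le1$ for these $t$, and $|f|\le A$ on the real line. By Bernstein's inequality,
\[
|\dot G(t_0)|=|\dot f(0)|\le\Omega A\le7LA.
\]

It remains to show that $A\le Ce^{L\delta_0/2}$, and we may assume $\delta_0>0$. Take $t_0=0$, so that $|f(t)|\le1$ for all real $|t|\ge\delta_0$. Let $F$ be either of the even entire functions
\[
\frac{f(t)+f(-t)}2,\qquad\delta_0\,\frac{f(t)-f(-t)}{2t}.
\]
The function $F(\sqrt{\xi^2+\delta_0^2})$ is entire in $\xi$, has type at most $\Omega$, and is bounded by one for real $\xi$. By the Phragm\'en--Lindel\"of principle, its modulus is at most $e^{\Omega|\mathrm{Im}\,\xi|}$. Thus $|F|\le e^{\Omega\delta_0}$ on $[-\delta_0,\delta_0]$, and $|f|\le2e^{6+L\delta_0/2}$ there. Finally, $\log(\sin\xi/\xi)$ is concave and decreasing on $[0,3]$ and vanishes at zero. Hence $(\sin6t/(6t))^M\ge(\sin3/3)^2$ for $|t|\le1/M$, and the bound on $A$ follows.
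\end{proof}

\emph{Proof of Theorem~\ref{t2}(a).} Center an arbitrary array in $[-L/2,L/2]$, and take $S=\{\delta_0\le|\delta|\le3\}$. Let
\[
\Delta=\frac{c\rho}{L\min\{\sqrt M,e^{L\delta_0/2}\}}.
\]
For small $c$, we have $\Delta\le\pi-3$, and \eqref{cost} and \eqref{slope} give $\|m_{\pm\Delta}\|_S\le\rho$. Lemma~\ref{dual} realizes both scenes in \eqref{same}, with all reflectors in the visible region $|u+\delta_i|\le\pi$. Hence $\Rk\ge\Delta^2/4$, which gives the last two terms of \eqref{lower}.

For the first term, compare the multipath-free scenes $u=0$ and $u=\Delta'=1/(LM\sqrt{\SNR})$, with a common $\alpha$ such that $|\alpha|^2=\sigma^2\SNR$. Their Kullback--Leibler divergence is at most $\SNR\,\Delta'^2L^2M_tM_r\le1/4$. By Pinsker's inequality, the smaller of the two densities has integral at least $1/2$. Since $\hat u^2+(\hat u-\Delta')^2\ge\Delta'^2/2$, one of the two MSEs is at least $\Delta'^2/8$. Averaging the two lower bounds proves \eqref{lower}.\hfill$\square$

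\emph{Proof of Theorem~\ref{t3}(a).} By de Bruijn's theorem~\cite{deBruijn,Nathanson}, every unique-representation system for the nonnegative integers is obtained by grouping the digits of a mixed-radix expansion. Apply it to $\X-\min\X$, $\Y-\min\Y$, and the nonnegative multiples of $M_tM_r$, and merge consecutive digits that belong to the same set. After a common translation, and an exchange of the arrays if needed, the first two digits give
\[
\X\subset r_1\Z,\qquad\Y\subset I+n_1\Z,\qquad n_1=r_1r_2.
\]
Here $2\le r_1\le M$, $r_2\ge2$, and $I$ consists of $r_1$ consecutive integers.

We construct a periodic function that vanishes on the array. Let $l=\lceil r_1/4\rceil$. Convolve the indicator of $r_1+l-1$ consecutive integers with the uniform distribution on $l$ consecutive integers, and place the result so that it equals one on $I$. Its support has $r_1+2l-2\le n_1$ points. Let $\chi$ be its $n_1$-periodic extension. By the Cauchy--Schwarz inequality and Parseval's identity, the Fourier coefficients of $\chi$ have absolute sum at most $\sqrt{(r_1+l-1)/l}\le\sqrt5$. Since $I$ contains a multiple of $r_1$, the sum of $\chi$ over the non-multiples of $r_1$ in one period is at most $r_1+l-2\le5(r_1-1)/4$. The function
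\[
\varphi(x)=\mathbf 1_{r_1\nmid x}\,(1-\chi(x))=\sum_{\ell\bmod n_1}\varphi_\ell\,e^{j2\pi\ell x/n_1}
\]
therefore satisfies
\[
\sum_\ell|\varphi_\ell|\le2(1+\sqrt5)<6.5,\qquad\varphi_0\ge\Big(1-\frac1{r_1}\Big)\Big(1-\frac5{4r_2}\Big)\ge\frac3{16}.
\]
The spectrum of $\mathbf 1_{r_1\nmid x}$ lies on the multiples of $r_2$, so also $|\varphi_\ell|\le5/(4r_2)$ for $r_2\nmid\ell$. As $\varphi$ vanishes on $\X\cup\Y$, every $G_c$ obeys
\begin{equation}\label{annih}
\sum_\ell\varphi_\ell\,G_c(t+2\pi\ell/n_1)=0.
\end{equation}

Let $|G_c|\le1$ on $S=\{\delta_0\le|\delta|\le\pi\}$, and let $|G_c|$ attain its global maximum $A$ at $t$. If $A>1$, then $\|t\|<\delta_0$. Another point in \eqref{annih} can lie in the guard only if $\|2\pi\ell/n_1\|<2\delta_0$. There are at most $2\delta_0n_1/\pi$ such nonzero $\ell$, and none is a multiple of $r_2$, because $2\delta_0<2\pi/r_1$. Their total weight is at most $5\delta_0r_1/(2\pi)<0.1$. Thus $3A/16\le0.1A+6.5$, and $A\le75$.

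Center the array, which leaves $|G_c|$ unchanged. Bernstein's inequality and \eqref{cost} give $\|m_{\pm\Delta}\|_S\le75L\Delta/4$. By Lemma~\ref{dual}, the scenes in \eqref{same} are admissible for $\Delta=4\rho/(75L)$.\hfill$\square$

\section{Derivation of the Beampattern}
This appendix proves Proposition~\ref{p1}. We use $|F_l(t)|\le\min\{1,\pi/(l\|t\|)\}$ and the discrete Parseval identity
\begin{equation}\label{pars}
\sum_{\ell=0}^{n-1}|F_l(t+2\pi\ell/n)|^2=\frac nl,\qquad1\le l\le n.
\end{equation}

\emph{Virtual taper.} We have $|U|\le U(0)=1$, which gives \eqref{Wb}. Derivatives and products of Chebyshev polynomials have nonnegative Chebyshev coefficients. Taylor's formula
\[
T_{2h}(a\xi)=\sum_l\frac{(a-1)^l}{l!}\,\xi^l\,T_{2h}^{(l)}(\xi),\qquad a\ge1,
\]
then shows that $U$ has nonnegative Fourier coefficients. Hence $W$ is the convolution of a probability distribution with a triangle of height $1/n$. Thus $0\le W\le1/n$ and $0\le w_{xy}\le q^{-2}$.

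For $\delta_0=0$, \eqref{stop} follows from Bernstein's inequality. Let $\delta_0>0$, $\vartheta'=(1-\frac1{2k})\delta_0$, and $\vartheta'\le t\le\pi$. Since $\operatorname{arccosh}(\sec\xi)\ge\xi$, the denominator of $U$ is at least $e^{h\vartheta}/2$. Also,
\[
h\vartheta=\frac{(k-1)^2}{k(k+1)}\,\frac{L_0\delta_0}2\ge\Big(1-\frac3k\Big)\frac{L_0\delta_0}2,
\]
so $|U(t)|\le2\beta$. The bound $|\dot T_{2h}(\xi)|\le2h/\sqrt{1-\xi^2}$ gives
\[
|\dot U(t)|\le2\beta h\Big[1-\frac{\sin^2(\vartheta/2)}{\sin^2(t/2)}\Big]^{-1/2}.
\]
The bracket is smallest at $t=\vartheta'$, where it equals
\[
\frac{\sin\frac{\vartheta'-\vartheta}2\,\sin\frac{\vartheta'+\vartheta}2}{\sin^2(\vartheta'/2)}\ge\frac{\vartheta'-\vartheta}{\vartheta'}\ge\frac1{2k}.
\]
The derivative of $|F_n|^2$ has modulus at most $n$. Evenness and periodicity now give \eqref{stop}.

\emph{Two-angle pattern.} For $y\in\Y$, let $g_y(s)=d\,\kappa_s\mathbf 1_{\D}(s-y)$. This $n$-periodic function has mean one, and its other Fourier coefficients have modulus at most $\gamma$. For a Bose--Chowla set, this is Katz's estimate. For a Singer set, $-y\in\D$ implies $g_y(s)=d\,\mathbf 1_{\D}(s-y)-q\,\mathbf 1_{n\mid s}$. The mean is $(d^2-q)/n=1$, and the other coefficients have modulus at most $(d\sqrt q+q)/n\le\gamma$.

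If $|s|\le kn$, $y\in\Y$, and $s-y\in\D$, then $s-y\in\X$. Substituting $s=x+y$ therefore gives
\[
H(a,b)=\sum_{y\in\Y}\frac{p(y)}d\,e^{j(b-a)y}\sum_sg_y(s)W(s)e^{jas}.
\]
Expand $g_y$ in its Fourier series. The inner sum differs from $\W(a)$ by at most
\[
\gamma\sum_{\ell}|\W(a+2\pi\ell/n)|\le\gamma\sum_\ell|F_n(a+2\pi\ell/n)|^2=\gamma.
\]
The numbers $p(y)/d$ are nonnegative and sum to one. This proves \eqref{Hb} and $|P|\le P(0)=1$.

Expanding $\mathbf 1_{-\D}$ in the same way gives $P(t)=\sum_\ell c_\ell\,(F_nF_r)(t+2\pi\ell/n)$, with $c_0=1$ and $|c_\ell|\le\gamma$ otherwise. By \eqref{pars} and the Cauchy--Schwarz inequality,
\[
|P(t)|\le|F_n(t)F_r(t)|+\gamma\sqrt{n/r}.
\]
Since $r\ge n/k$, this proves \eqref{Pb}.

\emph{Filled virtual array.} Let $D$ be a Singer set and $|s|\le kn$. Writing $s=(s-y)-(-y)$ shows that the conditions $-y\in\D$ and $s-y\in\D$ select one residue class of $y$ if $n\nmid s$, and $d$ classes otherwise. The taper $p$ sums to one on each class. Hence $s\in\X+\Y$ and $\sum_{x+y=s}w_{xy}=W(s)$, so $H(a,a)=\W(a)$.\hfill$\square$

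\section{Derivation of the Upper Bounds}
Constants in this appendix depend only on $\varepsilon$ and $B$. Consider the array \eqref{array} of either type. Assume that $q$ is large, $q^2\SNR\ge C\log q$, and \eqref{cond} holds with $L=L_0$. We first prove
\begin{equation}\label{core}
\mathbb E(\hat u-u)^2\le\frac C{n^2}\left[\eta^2+\rho^2\gamma^2+\rho^2\beta^2\right],\qquad\eta^2=\frac2{q^2\SNR}.
\end{equation}

\emph{Decomposition.} Let $b(t)$ be the sum in \eqref{est} at $v=u+t$, divided by $\alpha$. Put $\hat t=\hat u-u$, so that $|\hat t|\le\pi$ and $|b(\hat t)|\ge|b(0)|$. With $R(t)=H(-t,-t)$ and noise contribution $Z(t)$,
\begin{align*}
b(t)=R(t)&+\sum_i\Gamma_i\left[H(\delta_i-t,-t)+H(-t,\delta_i-t)\right]\\
&+\tau\sum_{i,l}\Gamma_i\Gamma_lH(\delta_i-t,\delta_l-t)+Z(t).
\end{align*}
Since $\W$ is even, \eqref{Hb} gives $|R-\W|\le\gamma$ and $|H(-t,\delta_i-t)-P(\delta_i)R(t)|\le2\gamma$. Applying \eqref{Hb} to the other terms yields
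\begin{equation}
b=AR+V+E+Z,\qquad V(t)=\sum_i\mu_i\W(\delta_i-t),\qquad|E|\le4\rho\gamma,
\end{equation}
where
\[
A=1+\sum_i\Gamma_iP(\delta_i),\qquad\mu_i=\Gamma_i\Big[P(-\delta_i)+\tau\sum_l\Gamma_lP(\delta_l-\delta_i)\Big].
\]
Each of $R,V,E,Z$ is a trigonometric polynomial of degree at most $kn$. Let $p_*$ and $w_*$ be the maxima of $|P|$ and $|\W|$ over $\|t\|\ge\delta_0$. Then $|A-1|\le\rho p_*$ and $\sum_i|\mu_i|\le\mu\triangleq\rho p_*+\tau\rho^2\le2\rho$.

\emph{Exclusion of distant peaks.} Put $\zeta=\max|Z|$. For any $\lambda>0$, \eqref{Wb} gives
\begin{align*}
|b(0)|&\ge1-\rho p_*-\mu w_*-6\gamma-\zeta,\\
|b(t)|&\le\mu+2\pi^2/\lambda^2+6\gamma+\zeta\qquad(\|t\|\ge\lambda/n).
\end{align*}
If $\rho\le1/4$, then $1-\rho p_*-\mu w_*\ge7/16$ and $\mu\le5/16$. Under the second alternative in \eqref{cond}, bounds \eqref{Pb} and \eqref{Wb} give $p_*,w_*\le\varepsilon/8$. The same two quantities are then at least $1-3\varepsilon/8$ and at most $1-7\varepsilon/8$. In both cases they differ by at least $\varepsilon/8$.

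Fix $\lambda$ with $2\pi^2/\lambda^2\le\varepsilon/32$, and take $q$ so large that $6\gamma\le\varepsilon/64$. On the event $\zeta\le\varepsilon/64$, we obtain
\begin{equation}\label{local}
|b(0)|\ge1/4,\qquad|\hat t|\le\lambda/n.
\end{equation}

\emph{Curvature of the direct response.} Let $R_1=R/R(0)$. For $2\pi/n\le|t|\le\pi$, \eqref{Wb} gives $|R_1(t)|\le(1/4+\gamma)/(1-\gamma)\le1/2$. The weights are nonnegative, so $|R_1|^2$ is a convex combination of cosines. Consequently, for every positive integer $l$,
\[
1-|R_1(lt)|^2\le l^2\left(1-|R_1(t)|^2\right).
\]
For $0<|t|<2\pi/n$, take $l=\lceil2\pi/(n|t|)\rceil$, so that $2\pi/n\le l|t|\le4\pi/n\le\pi$. Together, the two ranges give
\begin{equation}\label{curv}
1-|R_1(t)|\ge cn^2t^2\qquad(|t|\le\lambda/n).
\end{equation}

\emph{Displacement of the peak.} Let $Q=V+E+Z$, and define
\[
\|Q\|_*=\max_{|t|\le\lambda/n}\left(|Q(t)|+|\dot Q(t)|/n\right).
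\]
We have $b(t)=b(0)R_1(t)+Q(t)-Q(0)R_1(t)$. Since $|b(\hat t)|\ge|b(0)|$ and $|1-R_1(t)|\le kn|t|$, on the event above
\[
|b(0)|\left(1-|R_1(\hat t)|\right)\le|Q(\hat t)-Q(0)R_1(\hat t)|\le(k+1)\,n|\hat t|\,\|Q\|_*.
\]
By \eqref{local} and \eqref{curv}, $n|\hat t|\le C\|Q\|_*$.

Bernstein's inequality gives $\|E\|_*\le C\rho\gamma$. If $\delta_0\ge2k\lambda/n$, then \eqref{stop} applies to every $\delta_i-t$ with $|t|\le\lambda/n$, and $\|V\|_*\le C\rho\beta$. Otherwise $\beta\ge c$, and the same bound follows from $|V|\le2\rho$ and Bernstein's inequality.

\emph{Noise.} Since $\sum w_{xy}^2\le q^{-2}R(0)\le2q^{-2}$, the $l$th derivative $Z^{(l)}(t)$ is circular Gaussian with variance at most $(kn)^{2l}\eta^2$. The inequality
\[
\max_{|t|\le\lambda/n}|f|^2\le2|f(0)|^2+\frac{2\lambda}n\int_{-\lambda/n}^{\lambda/n}|\dot f|^2\,dt,
\]
applied to $Z$ and $\dot Z$, gives $\mathbb E\|Z\|_*^2\le C\eta^2$. By Bernstein's inequality, $\zeta$ is at most twice the maximum of $|Z|$ over $7kn$ equally spaced points. Hence
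\[
\Pr\{\zeta>\varepsilon/64\}\le7kn\,e^{-c/\eta^2}\le C\eta^2/n^2,
\]
where the last step uses the SNR assumption and $\log n\le C\log q$. On this exceptional event, $|\hat t|\le\pi$. Combining these estimates proves \eqref{core}.

\emph{Proof of Theorem~\ref{t3}(b).} For a Singer array, $M\asymp q$, $L_0\asymp n$, and $\gamma^2\le4/q$. Thus \eqref{core} is \eqref{upper}, and \eqref{ghost} follows from \eqref{Hb} and \eqref{Pb}. The statements on the virtual array and on direct paths are in Proposition~\ref{p1}. Finally, $L_0/N\le1+1/k$ and
\[
\frac{M_tM_r}N\le\Big(1+\frac1k\Big)^2\frac{(q+1)^2}n\le\Big(1+\frac\varepsilon4\Big)^2\Big(1+\frac1q\Big),
\]
which is at most $1+\varepsilon$ for large $q$. This proves \eqref{red}.\hfill$\square$

\emph{Proof of Theorem~\ref{t2}(b).} By Bertrand's postulate, there is a prime $q$ between $M/(4k+8)$ and $M/(2k+4)$. The array built from the Bose--Chowla set has at most $M$ antennas, and $L_0\ge q^{B+1}\ge M^B\ge L$ for large $M$. Multiply its coordinates by $\varsigma=L/L_0\le1$, keeping the weights.

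A scene $(u,\delta_i)$ for the scaled array gives the same data as the scene $(\varsigma u,\varsigma\delta_i)$ for the original array. The latter scene has guard $\varsigma\delta_0$, for which we design the taper \eqref{taper}, and $L_0\varsigma\delta_0=L\delta_0$. The proof of \eqref{core} remains valid for the search interval $|v|\le\varsigma\pi/2$, which contains $\varsigma u$. Dividing \eqref{core} by $\varsigma^2$, and using $\varsigma n\asymp L$ and $q\asymp M$, gives \eqref{upper}.\hfill$\square$

\end{document}
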